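\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\RR{\mathbb R}
\def\Om{\Omega}
\def\ga{\gamma}
\def\si{\sigma}
\def\fa{\mathfrak a}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Penalty-independent Newton convergence in fractional control]{Penalty-Independent Convergence of the Semismooth Newton Method for State-Constrained Fractional Control: the Threshold $s=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil, Brown and Verma introduced a Moreau-Yosida regularization for optimal control of $(-\Delta)^s$ with state constraints. We determine when the undamped semismooth Newton method solves the regularized problem at a speed independent of the penalty parameter $\ga$. We work in function space, on a bounded Lipschitz domain in any dimension, without control constraints. The target is bounded and locally Lipschitz, and the upper state bound is $C^2$ and positive on the boundary. If $s<1/2$, then from every continuous initial state vanishing on the boundary, the state error after $k$ steps is $O(k^{-(1-2s)/(4s)}+\ga^{-1})$ in the maximum norm. For each $s\in[1/2,1)$ we give data and an initial state for which convergence is not uniform in $\ga$. If $s<1/4$ and the data are real analytic, the error is $O(q^k+\ga^{-1})$ with $q<1$. These bounds need no hypothesis on the contact set. If $s<1/2$ and the free boundary is regular, the convergence is again linear, with sharp factor $(2s)^{1+2s}$.
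\end{abstract}

\maketitle

\section{Introduction}

Let $\Om\subset\RR^N$, $N\ge1$, be a bounded Lipschitz domain, and let $0<s<1$ and $\alpha>0$. Given a target $u_d$ and a bound $u_b$, consider
\begin{subequations}\label{ocp}
\begin{equation}
\min_{u,\ z\in L^2(\Om)} J(u,z):=\frac12\|u-u_d\|_{L^2(\Om)}^2+\frac\alpha2\|z\|_{L^2(\Om)}^2
\end{equation}
subject to
\begin{equation}
(-\Delta)^su=z\ \text{ in }\Om,\qquad u=0\ \text{ in }\RR^N\setminus\Om,\qquad u\le u_b\ \text{ in }\Om .
\end{equation}
\end{subequations}
This is the problem of \cite{AVW,ABV} without control constraints. Antil, Brown and Verma \cite{ABV} replace the state constraint by a Moreau-Yosida penalty, which for zero multiplier shift is $\frac\ga2\|(u-u_b)_+\|_{L^2(\Om)}^2$. They prove convergence as $\ga\to\infty$ and analyze a finite element discretization. The parabolic case is treated in \cite{ABVW}. These results say how large $\ga$ should be. They do not say how much work is needed to solve the regularized problem for such $\ga$.

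The standard solver is the semismooth Newton method, which is a primal-dual active set strategy \cite{BK,HIK,IK1}. For fixed $\ga$ it converges locally superlinearly. That theory is not uniform in $\ga$, and the usual remedy is path-following \cite{HK}. The goal of this paper is to show that, in the fractional case, the need for such a remedy depends on $s$, and that the dividing line is $s=1/2$.

Let $\bar u$ be the optimal state of \eqref{ocp}, and let $u_k$ be the Newton iterates for a fixed $\ga\ge1$, started from any $u_0\in C_0(\Om)$. The data satisfy Assumption~\ref{a:data}: $u_d$ is bounded and locally Lipschitz, and $u_b$ is $C^2$ in $\Om$ and positive on $\partial\Om$. All constants below are independent of $k$ and $\ga$.
\begin{enumerate}[(i)]
\item If $s<1/2$, then $\|u_k-\bar u\|_\infty\le C(k^{-(1-2s)/(4s)}+\ga^{-1})$. The iterates also converge to the regularized solution uniformly in $\ga$ (Theorem~\ref{t:alg}).
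\item If $1/2\le s<1$, there are data and an initial state such that, for every fixed $k$, $u_k$ tends to the same non-optimal state as $\ga\to\infty$ (Theorem~\ref{t:fail}).
\item If $s<1/4$ and $u_d,u_b$ are real analytic in $\Om$, then $\|u_k-\bar u\|_\infty\le C(q^k+\ga^{-1})$ for some $q<1$ (Theorem~\ref{t:lin}).
\item If $s<1/2$ and the free boundary is regular, the same bound holds for every $q>(2s)^{1+2s}$. For strictly feasible $u_0$ it fails for every smaller $q$ (Theorem~\ref{t:exact}).
\end{enumerate}
Statements (i) and (iii) assume nothing about the contact set or the multiplier. In particular, strict complementarity may fail and the free boundary may be singular. Under (iii), accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ linear solves, by one run with any $\ga\ge C/\varepsilon$. The target and the bound of the experiment with $s=0.2$ in \cite{ABV} satisfy these hypotheses.

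Two mechanisms are responsible. First, eliminating the control leaves the square of the Dirichlet fractional Laplacian, and for $s\le1/2$ this square obeys a comparison principle. Second, for $s<1/2$ it has order less than two. An error anywhere in the domain then acts directly on each wrongly active point, and releases a whole layer of such points in one step. For (iii) we must also show that the places where the constraint is almost active cannot screen off this action. We prove this with Almgren's frequency and a covering argument. The restriction $s<1/4$ enters because hypersurfaces have zero capacity in that range.

The closest earlier results known to us are the following. Monotone global convergence is known for M-matrices \cite{HIK} and for penalized second order obstacle problems \cite{IK2}, and our proof of monotonicity follows that pattern. For Howard's algorithm, finite termination is proved in \cite{BMZ} and, for a discrete fractional obstacle problem, in \cite{HWZ}. These results give no rate that is uniform in the penalty or the mesh. The mesh independence theorem of \cite{HU} is local and does not cover the limit $\ga\to\infty$. The growth of iteration counts under mesh refinement is studied in \cite{PH}. We know of no earlier $\ga$-independent global rate for \eqref{ocp}. The frequency argument is adapted from \cite{CSS,FF}. The barrier in Lemma~\ref{l:mass} uses a familiar idea from the potential theory of stable processes \cite{Bo}: a set of positive measure can be reached in one jump.

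Section~\ref{s:pre} collects notation and proves the comparison principle. Section~\ref{s:reg} introduces the regularized problem and the iteration. Section~\ref{s:conv} proves (i), (iii) and (iv), and Section~\ref{s:fail} proves (ii). Section~\ref{s:fem} transfers the upper bounds to finite elements in the limit of fine meshes.

\section{Notation and Preliminaries}\label{s:pre}

\subsection{Function spaces and fractional Laplacian}
Functions on $\Om$ are extended by zero, and $C_0(\Om)$ denotes the continuous functions on $\overline\Om$ that vanish on $\partial\Om$. Let $A=(-\Delta)^s_D$ be the self-adjoint operator in $L^2(\Om)$ of the form $\mathcal E(u,v)=\int|\xi|^{2s}\hat u\,\overline{\hat v}$ on $\{u\in H^s(\RR^N):u=0\text{ a.e. outside }\Om\}$. Put
\[
V=D(A),\qquad \fa(u,v)=\alpha(Au,Av)+(u,v),\qquad M=\alpha A^2+I:V\to V^*.
\]
The operator $A^{-1}$ preserves positivity and maps $L^p$ to $L^q$ if $0\le1/p-1/q<2s/N$. It maps $L^\infty(\Om)$ into $C_0(\Om)$ \cite[Theorem~3.4]{AVW}. By bootstrapping, $u$ and $Au$ belong to $C_0(\Om)$ whenever $u\in V$ and $Mu+cu=g$ with $c,g\in L^\infty(\Om)$. We use the weight
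\[
\zeta=\alpha^{-1}A^{-2}1\in C_0(\Om)\cap C^\infty(\Om),\qquad \zeta>0\text{ in }\Om,\qquad M\zeta=1+\zeta,\qquad Z=\max\zeta .
\]

Throughout, $\si=2s$, and $L=(-\Delta)^\si$ acts on $\RR^N$. For $0<r<1$ let $j_r(x)=C_{N,r}|x|^{-N-2r}$ be the kernel of $(-\Delta)^r$. If $\si<1$ we write $j=j_\si$ and split $L=L_\rho+L^\rho$, where
\[
L^\rho v(x)=\int_{|x'-x|>\rho}(v(x)-v(x'))\,j(x-x')\,dx' .
\]
Then $|L_\rho\varphi(x)|\le C[\varphi]_{C^\beta(B_\rho(x))}\,\rho^{\beta-2\si}$ for $2\si<\beta\le2$. Here $C^\beta$ has the usual meaning, with Lipschitz seminorms at integer $\beta$.

We use interior Schauder estimates for $L$ freely; see \cite{FR}. We also need the following regularity result. Let $\si<1$, let $v$ be bounded, and let $\min\{Lv,v-\phi\}=0$ in a ball, with $\phi\in C^\beta$. Then, in the interior,
\begin{equation}\label{obs}
v\in C^\beta\ \text{ if }\beta<1+\si,\qquad v\in C^{1+\si}\ \text{ if }\beta>1+\si .
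\end{equation}
See \cite[Corollary~1.3]{RTW} and \cite[Theorem~6.1]{CDS}, which extend \cite{CSS}.

\subsection{A comparison principle}

\begin{lemma}\label{l:comp}
Let $s\le1/2$. If $v\in V$, $Mv\in L^2(\Om)$ and $Mv\le0$ a.e. on $\{v>0\}$, then $v\le0$.
\end{lemma}

\begin{proof}
For $0<r\le1$ the function $\lambda\mapsto(\lambda/(1+\varepsilon\lambda))^r$ is a Bernstein function with limit $\varepsilon^{-r}$ at infinity. Let $B_\varepsilon$ be the multiplier with symbol $(|\xi|^2/(1+\varepsilon|\xi|^2))^s$. Taking $r=s$ and $r=2s$ gives $B_\varepsilon=\varepsilon^{-s}-J_\varepsilon$ and $B_\varepsilon^2=\varepsilon^{-2s}-J'_\varepsilon$, where $J_\varepsilon,J'_\varepsilon$ are bounded and preserve positivity. Let $P$ be multiplication by $1_\Om$, let $Q=I-P$, and let $A_\varepsilon=PB_\varepsilon P$. On $L^2(\Om)$,
\[
A_\varepsilon^2=PB_\varepsilon^2P-PB_\varepsilon QB_\varepsilon P=\varepsilon^{-2s}-PJ'_\varepsilon P-PJ_\varepsilon QJ_\varepsilon P .
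\]
Thus $\exp(-tA_\varepsilon^2)$ preserves positivity. As $\varepsilon\downarrow0$ the forms of $A_\varepsilon$ increase to $\mathcal E$, so $A_\varepsilon\to A$ in the strong resolvent sense. Hence $\exp(-tA^2)$ preserves positivity. The first Beurling-Deny criterion \cite[Section~1.3]{Da} gives $v_+\in V$ and $\fa(v_+,v_-)\le0$. Therefore $\fa(v_+,v_+)\le\fa(v,v_+)=(Mv,v_+)\le0$.
\end{proof}

\begin{lemma}\label{l:loc}
Let $s<1/2$ and $v\in V\cap L^\infty(\Om)$. Then $Mv=\alpha Lv+v-Kv$ in $\mathcal D'(\Om)$, where
\[
Kv(x)=\alpha\int_{\RR^N\setminus\Om}j_s(x-x')\,(j_s*v)(x')\,dx' .
\]
The operator $K$ preserves positivity, $Kv$ is real analytic in $\Om$, and $|Kv|\le C\|v\|_\infty$ on each compact subset of $\Om$.
\end{lemma}

\begin{proof}
Since $2s<1$ and $\Om$ is Lipschitz, $\int_\Om\int_{\RR^N\setminus\Om}j_s(x-x')\,dx'dx<\infty$. So $j_s*v$ is integrable outside $\Om$, which gives the properties of $K$. Let $\varphi\in C_c^\infty(\Om)$ and $\Phi=(-\Delta)^s\varphi$. The same finite integral shows that $1_\Om\Phi\in H^s(\RR^N)$. Outside $\Om$ we have $\Phi=-j_s*\varphi$. Hence
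\[
\int vL\varphi=\mathcal E(v,1_\Om\Phi)+\mathcal E(v,1_{\RR^N\setminus\Om}\Phi)=(Av,A\varphi)+\int_{\RR^N\setminus\Om}(j_s*v)(j_s*\varphi).\qedhere
\]
\end{proof}

The next lemma is the standard passage from distributional to viscosity inequalities. We apply it to both $v$ and $-v$.

\begin{lemma}\label{l:touch}
Let $\si<1$. Let $v$ be bounded and continuous on $\RR^N$, and let $Lv\ge g$ in distributions near $\hat x$, with $g$ continuous. Suppose $\varphi\in C^\beta(\overline B_\rho(\hat x))$ with $\beta>2\si$, and $v-\varphi$ attains its minimum over $\overline B_\rho(\hat x)$ at $\hat x$. Then
\[
L_\rho\varphi(\hat x)+L^\rho v(\hat x)\ge g(\hat x).
\]
In particular, if $v\ge0$, $v(\hat x)=0$ and $g(\hat x)\ge0$, then $v\equiv0$.
\end{lemma}

\begin{proof}
Let $v_n,g_n$ be mollifications, and put $\varphi_\varepsilon=\varphi-\varepsilon|x-\hat x|^2$. The minimum points $x_n$ of $v_n-\varphi_\varepsilon$ in the ball tend to $\hat x$. For $\rho'<\rho$ and large $n$,
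\[
L_{\rho'}\varphi_\varepsilon(x_n)+L^{\rho'}v_n(x_n)\ge Lv_n(x_n)\ge g_n(x_n).
\]
Let $n\to\infty$, $\varepsilon\to0$ and $\rho'\to\rho$. For the last assertion take $\varphi=0$ and $\rho\to0$.
\end{proof}

\subsection{Optimal control problem}
The following assumption is in force throughout.

\begin{assumption}\label{a:data}
The target $u_d$ is bounded and locally Lipschitz in $\Om$. The bound satisfies $u_b\in C(\overline\Om)\cap C^2(\Om)$ and $u_b>0$ on $\partial\Om$.
\end{assumption}

Positivity of $u_b$ on $\partial\Om$ is also required by the Slater condition of \cite{ABV}. Eliminating $z=Au$ shows that the optimal state $\bar u$ is the unique minimizer of $\frac12\fa(u,u)-(u_d,u)$ among $u\in V$ with $u\le u_b$ a.e. We write $\bar z=A\bar u$.

\section{The Regularized Problem and Newton's Method}\label{s:reg}

For $\ga\ge1$, the regularized state $u^\ga\in V$ is the unique solution of
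\[
F(u):=Mu+\ga(u-u_b)_+-u_d=0 .
\]
Fix $u_0\in C_0(\Om)$. Given $u_k$, choose any measurable $\chi_k$ with $1_{\{u_k>u_b\}}\le\chi_k\le1_{\{u_k\ge u_b\}}$. The semismooth Newton step is
\begin{equation}\label{newton}
(M+\ga\chi_k)u_{k+1}=u_d+\ga\chi_ku_b,\qquad z_{k+1}=Au_{k+1}.
\end{equation}
It amounts to solving one linear state-adjoint system. All iterates lie in $C_0(\Om)$.

In this section and the next, $s<1/2$. Constants may depend on $\Om,s,\alpha,u_d,u_b,u_0$, but not on $\ga$, $k$ or the choice of $\chi_k$. Put
\[
w=u_b-\bar u,\qquad \Lambda=\{w=0\},\qquad \bar\mu=u_d-M\bar u,\qquad e_k=u_k-\bar u .
\]
Then \eqref{newton} reads
\begin{equation}\label{err}
Me_{k+1}=\bar\mu+\ga\chi_k(w-e_{k+1}).
\end{equation}

\begin{proposition}\label{p:basic}
There is a constant $C_0$ with the following properties.
\begin{enumerate}[(a)]
\item $\bar u\le u^\ga\le u_{k+1}\le u_k\le\bar u+C_0\zeta$ for $k\ge1$.
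\item $e_k\le w+C_0/\ga$ and $-C_0\le Me_k\le\bar\mu+\ga(w-e_k)$ for $k\ge2$.
\item $\bar u\in C_0(\Om)$, $0\le\bar\mu\le C_0\zeta$, $\bar\mu=0$ outside $\Lambda$, and $w\in C^{1+\si}_{\rm loc}(\Om)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k\ge1$ we have $F(u_k)\ge0$, because $\chi_{k-1}(u_k-u_b)\le(u_k-u_b)_+$. Also $(M+\ga\chi_k)(u_{k+1}-u_k)=-F(u_k)$. Lemma~\ref{l:comp} gives $u_{k+1}\le u_k$ and $u^\ga\le u_k$. Choose $T\ge\|u_d\|_\infty$ with $T\zeta\ge u_b$ on the compact set $\{u_0\ge u_b\}\subset\Om$. Then $M(u_1-T\zeta)\le0$ on $\{u_1>T\zeta\}$, so $u_1\le T\zeta$.

Let $v=u^\ga$, or $v=u_k$ with $k\ge2$. In the second case $\chi_{k-1}=1$ on $\{u_k>u_b\}$. In both cases,
\begin{equation}\label{sub}
Mv\le u_d-\ga(v-u_b).
\end{equation}
A positive maximum of $v-u_b$ is attained at a point $\hat x$ of the compact set $\{T\zeta\ge u_b\}\subset\Om$. Lemmas~\ref{l:loc} and~\ref{l:touch}, with a fixed $\rho$, give
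\[
\ga(v-u_b)(\hat x)\le\big(u_d-v+Kv-\alpha L_\rho u_b-\alpha L^\rho v\big)(\hat x)\le C,
\]
since $v\le T\zeta$ and $v(\hat x)\ge\min u_b$.

So $\mu^\ga=\ga(u^\ga-u_b)_+$ is bounded and supported in a fixed compact set. Let $\mu$ be a weak$^*$ limit as $\ga\to\infty$. Along the same sequence, $u^\ga\to u=M^{-1}(u_d-\mu)$ in $L^2(\Om)$. We obtain $u\le u_b$, $\mu\ge0$ and $(\mu,u-u_b)\ge0$. Hence $u=\bar u$ and $\mu=\bar\mu$, and $\bar\mu$ vanishes outside $\Lambda$. Lemma~\ref{l:comp} gives $\bar u\ge-C\zeta$. It also gives $\bar u\le u^\ga$, since $\mu^\ga=0$ on $\{\bar u>u^\ga\}$. With \eqref{err} and \eqref{sub}, this proves everything except the regularity of $w$.

We have $\alpha L\bar u=u_d-\bar u+K\bar u-\bar\mu$, so $\bar u\in C^\theta_{\rm loc}$ for some $\theta\in(0,1)$. In a ball $B\Subset\Om$, let $f$ be a bounded solution of $\alpha Lf=u_d-\bar u+K\bar u$. Then $f\in C^\beta_{\rm loc}(B)$ for $\beta<\theta+2\si$, and $f-\bar u$ solves the obstacle problem with obstacle $f-u_b$. By \eqref{obs}, $\bar u\in C^\beta_{\rm loc}$ for $\beta<\min\{\theta+2\si,1+\si\}$. After finitely many steps we may take $\theta>1-\si$, and then \eqref{obs} gives $C^{1+\si}_{\rm loc}$.
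\end{proof}

The function $W=w/\zeta$ is continuous in $\Om$ and tends to infinity at $\partial\Om$. Define the compact sets $E_t=\{W\le t\}$ and $\Sigma=E_{C_0}$. We measure the active set by
\[
\tau_k=\max\{W(x):u_k(x)\ge u_b(x)\},\qquad m_k=\max\{\tau_k,C_0/\ga\},
\]
with $\tau_k=0$ if the set is empty. For $k\ge1$ both sequences are nonincreasing and bounded by $C_0$.

\begin{lemma}\label{l:level}
For $k\ge1$ we have $0\le e_{k+1}\le m_k\zeta$ and $\|z_{k+1}-\bar z\|_{L^2(\Om)}^2\le Cm_k$.
\end{lemma}

\begin{proof}
Write $e=e_{k+1}$, and consider \eqref{err} on $\{e>m_k\zeta\}$. Where $w>0$ we have $\bar\mu=0$, and $\chi_k>0$ implies $w\le\tau_k\zeta<e$. Where $w=0$ we have $u_k\ge u_{k+1}>u_b$, so $\chi_k=1$ and $\bar\mu-\ga e\le0$. Thus $M(e-m_k\zeta)\le0$ on this set, and Lemma~\ref{l:comp} applies. Since $Me+C_0\ge0$,
\[
\fa(e,e)\le\int e\,(Me+C_0)\le m_k\int\zeta\,(Me+C_0)=m_k\int\big(e(1+\zeta)+C_0\zeta\big)\le Cm_k.\qedhere
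\]
\end{proof}

\section{Convergence Analysis}\label{s:conv}

It remains to show that $\tau_k$ decreases. Let $k\ge2$ and $m_{k-1}\le t\le C_0$, and put
\[
D=t\zeta-e_k,\qquad v=t\zeta-w .
\]
Then $0\le D\le tZ$, so $KD\ge0$. Also $\chi_{k-1}=0$ outside $E_t$. By \eqref{err}, Proposition~\ref{p:basic} and Lemma~\ref{l:loc},
\begin{align}
\alpha LD+D&\ge t&&\text{in }\Om\setminus E_t,\label{D1}\\
\alpha LD+D+\ga(D-v)&\ge t&&\text{in }\Om\setminus\Lambda.\label{D2}
\end{align}

\subsection{$\ga$-independent convergence}
The penalty parameter does not appear in the conclusion of the next lemma. This is the source of the uniformity in $\ga$.

\begin{lemma}\label{l:release}
Let $u_k(x_0)\ge u_b(x_0)$ and $W(x_0)=\tau_k$. Let $R\le1$ and $2\si<\beta\le2$. Suppose that $\overline B_{2R}(x_0)\subset\Om\setminus\Lambda$ and $[v]_{C^\beta(B_{2R}(x_0))}\le C_1tR^{-\beta}$. Then for each $\rho\le R$ there is $\hat x\in B_R(x_0)$ with
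\begin{equation}\label{release}
t+\alpha\int_{|x-\hat x|>\rho}D(x)j(\hat x-x)\,dx\le C\,tR^{-\beta}\rho^{\beta-2\si}+C(t-\tau_k)\rho^{-2\si},
\end{equation}
where $C$ also depends on $C_1$ and $\beta$.
\end{lemma}

\begin{proof}
Put $v_0=v(x_0)=(t-\tau_k)\zeta(x_0)\in[0,tZ]$. Since $x_0$ is active, $D(x_0)\le v_0$. Define
\[
\kappa=1+\alpha\int_{|x|>\rho}j,\qquad \lambda=\frac{\kappa}{\kappa+\ga},\qquad \varphi=(1-\lambda)v-3tZ\frac{|x-x_0|^2}{R^2}.
\]
At $x_0$ we have $D-\varphi\le\lambda v_0$. For $|x-x_0|\ge R$ we have $D-\varphi\ge2tZ$, because $D\ge0$ and $v\le tZ$. So $D-\varphi$ attains its minimum over $\overline B_{2R}(x_0)$ at some $\hat x\in B_R(x_0)$, and there $D-(1-\lambda)v\le\lambda v_0$. By the choice of $\lambda$, this inequality is equivalent to
\[
\ga(D-v)(\hat x)\le\kappa\,(v_0-D(\hat x)).
\]
Lemma~\ref{l:touch} and \eqref{D2} now give
\[
t\le\alpha L_\rho\varphi(\hat x)+\kappa D(\hat x)-\alpha\int_{|x-\hat x|>\rho}D(x)j(\hat x-x)\,dx+\kappa\,(v_0-D(\hat x)).
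\]
The terms with $D(\hat x)$ cancel. Finally, $|L_\rho\varphi(\hat x)|\le CtR^{-\beta}\rho^{\beta-2\si}$ and $\kappa\le C\rho^{-2\si}$.
\end{proof}

\begin{theorem}\label{t:alg}
Let $s<1/2$ and $p=(1-2s)/(4s)$. For all $k\ge2$ and $\ga\ge1$,
\[
\|u_k-\bar u\|_\infty+\|z_k-\bar z\|_{L^2(\Om)}^2\le C\big(k^{-p}+\ga^{-1}\big),\qquad \|u_k-u^\ga\|_\infty\le Ck^{-\min\{p,1\}} .
\]
\end{theorem}

\begin{proof}
Take $t=m_{k-1}$. Suppose first that $\tau_k\ge t/2$, and choose $x_0$ as in Lemma~\ref{l:release}. Since $w\ge0$, its gradient vanishes on $\Lambda$, so $w\le C\dist(\cdot,\Lambda)^{1+\si}$ on $\Sigma$. Hence the lemma applies with $\beta=1+\si$ and $R=ct^{1/(1+\si)}$. It gives
\[
t\le C\rho^{1-\si}+C(t-\tau_k)\rho^{-2\si}.
\]
Choose $\rho=c't^{1/(1-\si)}\le R$ with $c'$ small. Then $t-\tau_k\ge ct^{1+1/p}$. This also holds if $\tau_k<t/2$, after decreasing $c$. So $m_k^{-1/p}\ge m_{k-1}^{-1/p}+c$ as long as $m_k>C_0/\ga$. We conclude that
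\begin{equation}\label{mk}
m_k\le\max\{Ck^{-p},C_0/\ga\},
\end{equation}
and Lemma~\ref{l:level} gives the first estimate.

For the second, put $d_k=u_k-u^\ga$, so that $0\le d_k\le e_k$. Since $\chi_k=1$ on $\{u^\ga>u_b\}$,
\[
(M+\ga\chi_k)d_{k+1}=\ga\chi_k(u_b-u^\ga)_+\le\ga\chi_kd_k .
\]
By Lemma~\ref{l:comp}, $d_k\le t\zeta$ implies $d_{k+1}\le\theta t\zeta$, where $\theta=\ga Z/(1+\ga Z)$. As $\theta^k\le\min\{1,\ga Z/k\}$, we get $d_{2k}\le C(k^{-p}+\ga^{-1})\theta^k\le C(k^{-p}+k^{-1})$.
\end{proof}

\subsection{Linear convergence for analytic data}
In this subsection $s<1/4$, so that $\si<1/2$, and $u_d,u_b$ are real analytic in $\Om$. The last proof discarded the integral in \eqref{release}. We now show that this integral is large on the natural length scale of $w$ at $x_0$. Dyadic cubes $Q$ are closed, with center $x_Q$ and side $\ell(Q)$, and $nQ$ denotes a concentric dilate.

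\begin{lemma}\label{l:size}
There are a compact neighborhood $\Sigma'\subset\Om$ of $\Sigma$, a radius $r_0>0$, and a positive continuous function $H$ on $\Sigma'\times(0,r_0]$ with the following properties. It is nondecreasing in $r$, and $H(x,r)\to w(x)$ uniformly as $r\to0$. Moreover:
\begin{enumerate}[(a)]
\item $H(x,2r)\le CH(x,r)$, and $H(x',r)\le CH(x,r)$ if $|x-x'|\le r$.
\item $r|\nabla w|\le CH(x,r)$ in $B_r(x)$.
\item If $H(x,r)\ge2w(x)$, then $H(x,r')\ge(r'/r)^cH(x,r)$ for $r\le r'\le r_0$.
\item Write $H(Q)=H(x_Q,\ell(Q))$. There are $\delta\in(0,1/2)$ and a dyadic length $\ell_0\ll r_0$ for which the following holds. Let $Q$ be a dyadic cube meeting $\Sigma$, with $\ell(Q)\le\ell_0$ and $|\Lambda\cap3Q|<\delta|Q|$. Then $\{x\in Q:w(x)\le\delta H(Q)\}$ is covered by non-overlapping dyadic subcubes $Q'$ with
\[
\ell(Q')\ge\delta\,\ell(Q),\qquad \sum\ell(Q')^{N-2\si}\le\tfrac12\,\ell(Q)^{N-2\si}.
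\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a local problem.} Put $b=1-2\si$, and let $\Om'\Subset\Om$ be a connected open neighborhood of $\Sigma$. Let $\bar U(x,y)$, $y>0$, be the Caffarelli-Silvestre extension of $\bar u$ \cite{CS}. Thus $\operatorname{div}(y^b\nabla\bar U)=0$ and $-\kappa_\si\lim_{y\to0}y^b\partial_y\bar U=L\bar u$, with $\kappa_\si>0$. For $g$ analytic in $\Om$, the series
\[
\mathcal S_\nu[g](x,y)=\sum_{n\ge0}\frac{(-1)^ny^{2n}\Delta^ng(x)}{4^n\,n!\,\nu(\nu+1)\cdots(\nu+n-1)}
\]
converges for $x\in\Om'$ and $|y|<y_0$. Both $\mathcal S_{1-\si}[g]$ and $y^{2\si}\mathcal S_{1+\si}[g]$ solve the extension equation. Set $c_0=1/(\alpha\kappa_\si)$ and
\[
U=\mathcal S_{1-\si}[u_b]+\frac{c_0}{2\si}\,y^{2\si}\mathcal S_{1+\si}[u_b-u_d-K\bar u]-\bar U .
\]
By Lemma~\ref{l:loc}, $\operatorname{div}(y^b\nabla U)=0$ in $\Om'\times(0,y_0)$, and
\begin{equation}\label{sig}
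U(\cdot,0)=w\ge0,\qquad -\lim_{y\to0}y^b\partial_yU=c_0(\bar\mu-w),\qquad \bar\mu\ge0,\qquad \bar\mu w=0 .
\end{equation}
Here $\bar\mu$ is continuous, since $\bar u\in C^{1+\si}_{\rm loc}$. So $U$ locally minimizes $\int y^b|\nabla U|^2+c_0\int_{\{y=0\}}U^2$ among functions with nonnegative trace.

\emph{Step 2: the frequency.} Choose $\Sigma'$ and $r_0$ so that the half balls $B^+_{8r_0}$ centered at points $(x,0)$, $x\in\Sigma'$, lie compactly in $\Om'\times[0,y_0)$. Let $S_r^+$ be the spherical part of $\partial B_r^+$, and put
\[
I=\int_{S_r^+}y^bU^2,\quad \mathcal D_0=\int_{B_r^+}y^b|\nabla U|^2,\quad \mathcal D_1=c_0\int_{B_r(x)}w^2,\quad \mathcal D=\mathcal D_0+\mathcal D_1 .
\]
If $I=0$, then $U=0$ in $B_r^+$ by minimality. Analyticity in $y>0$ would give $w\equiv0$ in $\Om'$, which is false. So we may define $H=(I/\int_{S_r^+}y^b)^{1/2}>0$ and $\mathcal N=r\mathcal D/I$.

By \eqref{sig}, $\mathcal D=\int_{S_r^+}y^bU\partial_rU$, and hence $r\partial_r\log H=\mathcal N$. Radial inner variations preserve the constraint, and they give
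\[
r\mathcal D'=(N+b-1)\mathcal D_0+N\mathcal D_1+2r\int_{S_r^+}y^b(\partial_rU)^2 .
\]
Since $b<1$, the Cauchy-Schwarz inequality yields
\[
\frac{\mathcal N'}{\mathcal N}\ge\frac{2}{\mathcal D}\int_{S_r^+}y^b(\partial_rU)^2-\frac{2\mathcal D}{I}\ge0 .
\]
Thus $\mathcal N(x,r)\le\max_{\Sigma'}\mathcal N(\cdot,8r_0)<\infty$. This proves the first inequality in (a).

\emph{Step 3: pointwise bounds.} By \eqref{sig}, the even reflections of $|U|$ and of $|U(\cdot+x',y)-U|$ are subsolutions for $\operatorname{div}(|y|^b\nabla\,\cdot)$. The local boundedness estimate of \cite{FKS} gives
\begin{equation}\label{sup}
\sup_{B^+_{r/2}}|U|\le CH(x,r),\qquad \sup_{B_{r/2}(x)}r|\nabla w|\le C\mathcal N(x,r)^{1/2}H(x,r).
\end{equation}
With the doubling property, this proves the rest of (a), and (b).

The weighted Poincar\'e and trace inequalities show that $U$ is within $C\mathcal N^{1/2}H$ of one constant, in mean square, both on $S_r^+$ and on $B_{r/2}(x)\times\{0\}$. Together with \eqref{sup} this gives $H\le w(x)+C\mathcal N^{1/2}H$. So $H(x,r)\ge2w(x)$ forces $\mathcal N(x,r)\ge c$, and (c) follows from the monotonicity of $\mathcal N$.

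We also need
\begin{equation}\label{mubd}
\bar\mu(x_1)\le Cr^{-2\si}H(x_1,r)\qquad\text{for }x_1\in\Lambda .
\end{equation}
Rescale so that $x_1=0$, $r=1$ and $H=1$. Put $n_b=N/(1+b)$. The function $-|x|^2+n_by^2-(1+n_b)y^{2\si}$ solves the extension equation. It is nonpositive on $\{y=0\}$ and at most $-1$ on $S_1^+$. So a fixed multiple of it lies below $U$ in $B_1^+$. Thus $U(0,y)\ge-Cy^{2\si}$, and \eqref{sig} gives \eqref{mubd}.

\emph{Step 4: the covering.} If (d) fails, there are cubes $Q_n$ with $\ell(Q_n)\to0$ that violate it for $\delta=1/n$. Rescale $Q_n$ to the unit cube $Q_0$, and divide $U$ by $H(Q_n)$. By Steps 2 and 3, a subsequence converges weakly in weighted $H^1_{\rm loc}$, and its traces converge locally uniformly to some $w_\infty$. The limit $U_\infty$ is not zero, by compactness of the trace on $S_1^+$.

The rescaled multipliers are bounded on $3Q_0$, by \eqref{mubd} and (a), and are supported there on sets of measure at most $1/n$. The rescaled constant $c_0\ell(Q_n)^{2\si}$ tends to zero. So the even reflection of $U_\infty$ solves $\operatorname{div}(|y|^b\nabla U_\infty)=0$ across the interior of $3Q_0$. Such even solutions are real analytic \cite[Appendix]{JP}. Hence $U_\infty=\mathcal S_{1-\si}[w_\infty]$ near $Q_0$, and $w_\infty$ is analytic and not identically zero there.

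The zero set of $w_\infty$ in $Q_0$ is therefore compact and has Hausdorff dimension at most $N-1<N-2\si$. Some relative neighborhood of it is covered by finitely many dyadic subcubes with $\sum\ell(Q')^{N-2\si}\le1/2$. By uniform convergence, these cubes give the cover required for $Q_n$ when $n$ is large. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:mass}
There are constants $\Theta,C_*,t_*,c>0$ with the following property. Suppose $m_{k-1}\le t\le t_*$, $\ga t\ge C_*$ and $x_0\in E_t$. Then there is $r\le\ell_0$ with $H(x_0,r)=\Theta t$, and
\[
\int_{B_{4r}(x_0)}D\ge c\,t\,r^N .
\]
\end{lemma}

\begin{proof}
We fix $\Theta\ge2Z$ below, and $t_*$ after it. Since $w(x_0)\le tZ$ and $H$ is positive and continuous, $r$ exists and is as small as we wish when $t_*$ is small. For large $C_*$, Proposition~\ref{p:basic}(b) gives $D\ge c_1t$ on $\Lambda$, with $c_1>0$.

\emph{Step 1: a stopping procedure.} Call $Q$ a \emph{root} if it is maximal among the dyadic cubes that meet $E_t$ and satisfy
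\begin{equation}\label{root}
\ell(Q)\le\ell_0,\qquad 8\sqrt N\,\ell(Q)\le r+\dist(x_0,Q).
\end{equation}
A root of side less than $\ell_0$ has $r+\dist(x_0,Q)\le C\ell(Q)$. So there are at most $C$ roots of each size. By Lemma~\ref{l:size}(a) and (c), such a root has $H(Q)\ge c(\ell(Q)/r)^c\,\Theta t$. A root of side $\ell_0$ has $H(Q)\ge c$. For any $\theta>0$ it follows that
\begin{equation}\label{rootsum}
\sum_{\text{roots}}(t/H(Q))^\theta\le C_\theta\,(\Theta^{-\theta}+t^\theta).
\end{equation}

Call $Q$ \emph{thick} if $|\Lambda\cap3Q|\ge\delta|Q|$. Call it \emph{small} if it is not thick and $\delta H(Q)<tZ$. Start from the roots. Replace each cube that is neither thick nor small by those subcubes from Lemma~\ref{l:size}(d) that meet $E_t$, and repeat. The cubes cover $E_t$ at every stage, because $w\le tZ$ on $E_t$. The procedure stops, since $H(Q)\le2tZ$ for all sufficiently short cubes meeting $E_t$. All cubes obtained satisfy \eqref{root}.

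In each generation $\sum\ell^{N-2\si}$ is at least halved, while $H$ decreases by at most a fixed factor. So a small cube in generation $n$ below a root $Q$ has $2^{-n}\le C(t/H(Q))^\theta$, for a fixed $\theta>0$. Summing over generations, the final small cubes $S$ below $Q$ satisfy
\begin{equation}\label{content}
\sum_{S}\ell(S)^{N-2\si}\le C(t/H(Q))^\theta\,\ell(Q)^{N-2\si}.
\end{equation}

\emph{Step 2: the small cubes.} For each final small cube $S$, take a smooth $\eta_S$ with $1_S\le\eta_S\le1_{2S}$. Put
\[
P=C_2\sum_S\ell(S)^{-2\si}\,|x|^{2\si-N}*\eta_S .
\]
Then $P$ is smooth and bounded, $LP\ge0$, and $P\ge1$ on every $S$ for a suitable $C_2$. Let $Q$ be a root and $x'\in2Q$. By \eqref{root}, the mean of $|x-x'|^{2\si-N}$ over $x\in B_r(x_0)$ is at most $C\ell(Q)^{2\si-N}$. So, by \eqref{content} and \eqref{rootsum}, the mean of $P$ over $B_r(x_0)$ is at most $C(\Theta^{-\theta}+t^\theta)$. We fix $\Theta$ and $t_*$ to make this at most $1/8$. Then $P\le1/2$ on three quarters of $B_r(x_0)$.

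\emph{Step 3: the thick cubes and the barrier.} By Vitali's argument, there is a family $\mathcal T$ of final thick cubes such that the $3Q$, $Q\in\mathcal T$, are disjoint and the $7Q$ cover all final thick cubes. Take rescaled copies $\eta_Q$ of one smooth cutoff, with $1_{7Q}\le\eta_Q\le1_{8Q}$. For every $x$, thickness gives
\begin{equation}\label{jump}
|L\eta_Q(x)|\le\frac{C\,\ell(Q)^N}{(\ell(Q)+|x-x_Q|)^{N+2\si}}\le C\int_{\Lambda\cap3Q}j(x-x')\,dx' .
\end{equation}
Fix $\eta_0\in C_c^\infty(\Om)$ with $0\le\eta_0\le1$ and $\eta_0=1$ on $\Sigma'$. For a small $\kappa>0$ put
\[
\underline D=\kappa t\Big(\eta_0-P-\sum_{Q\in\mathcal T}\eta_Q\Big)+c_1t\,1_\Lambda .
\]
We claim that $\underline D\le D$. This holds outside $\operatorname{supp}\eta_0$. It holds on $E_t$, where $P+\sum\eta_Q\ge1$. If the claim fails, the lower semicontinuous function $D-\underline D$ has a negative global minimum at some $\hat x\in\Om\setminus E_t$. Near this point $\underline D$ is smooth, and $D(\hat x)<\kappa t$. Lemma~\ref{l:touch} and \eqref{D1} give $\alpha L\underline D(\hat x)\ge(1-\kappa)t$. On the other hand, \eqref{jump} gives
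\[
L\underline D(\hat x)\le C\kappa t+(C\kappa-c_1)\,t\int_\Lambda j(\hat x-x')\,dx' .
\]
For small $\kappa$ these inequalities are incompatible, and the claim follows.

\emph{Step 4: conclusion.} Suppose the cubes $8Q$, $Q\in\mathcal T$, cover at most half of $B_r(x_0)$. Then $D\ge\kappa t/2$ on a quarter of this ball, and we are done. Otherwise, consider those $Q\in\mathcal T$ for which $8Q$ meets the ball. They satisfy $\sum|Q|\ge cr^N$. By \eqref{root} they have $\ell(Q)\le r/(2\sqrt N)$, so $3Q\subset B_{4r}(x_0)$. Therefore $|\Lambda\cap B_{4r}(x_0)|\ge c\delta r^N$, and $D\ge c_1t$ on this set.
\end{proof}

\begin{theorem}\label{t:lin}
Let $s<1/4$, and let $u_d,u_b$ be real analytic in $\Om$. There is $q\in(0,1)$ such that, for all $k\ge2$ and $\ga\ge1$,
\[
\|u_k-\bar u\|_\infty+\|z_k-\bar z\|_{L^2(\Om)}^2\le C\big(q^k+\ga^{-1}\big).
\]
\end{theorem}

\begin{proof}
We may assume $C_*\ge C_0$. Put $t=\max\{\tau_{k-1},C_*/\ga\}$, and suppose $t\le t_*$ and $\tau_k\ge t/2$. Choose $x_0$ as in Lemma~\ref{l:release} and $r$ as in Lemma~\ref{l:mass}. By Lemma~\ref{l:size}(b), $|\nabla w|\le Ct/r$ in $B_r(x_0)$, while $w(x_0)\ge ct$. So Lemma~\ref{l:release} applies with $\beta=1>2\si$ and $R=c'r$. Take $\rho=\varepsilon r$. Since $D\le tZ$, Lemma~\ref{l:mass} and \eqref{release} give
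\[
(c-C\varepsilon^N)\,t\,r^{-2\si}\le C\varepsilon^{1-2\si}t\,r^{-2\si}+C(t-\tau_k)(\varepsilon r)^{-2\si}.
\]
For a small fixed $\varepsilon$ we obtain $\tau_k\le qt$, with some $q\in[1/2,1)$. This is trivially true if $\tau_k<t/2$.

If $\ga$ is large, \eqref{mk} shows that $t\le t_*$ after a number of steps independent of $\ga$. From then on $\tau_k\le q\max\{\tau_{k-1},C_*/\ga\}$, and Lemma~\ref{l:level} gives the estimate. For bounded $\ga$ the estimate is trivial.
\end{proof}

\subsection{The convergence factor at a regular free boundary}
We return to general $s<1/2$ and to data that need not be analytic. The next hypothesis is used only in this subsection.

\begin{assumption}\label{a:reg}
The set $\Lambda$ is the closure of a nonempty open set with $C^1$ boundary. The quotient $w/\dist(\cdot,\Lambda)^{1+\si}$, defined outside $\Lambda$, has a finite positive limit at every point of $\partial\Lambda$.
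\end{assumption}

This describes a free boundary consisting of regular points \cite{CSS,RTW}. For the obstacle problem for $(-\Delta)^\si$ in $\RR^N$, $N\le3$, regularity of all points is generic \cite{CC}. We do not prove the corresponding statement for \eqref{ocp}.

The factor is determined by the profile
\[
\Psi(x)=x_+^{1+\si}-(x-1)_+^{1+\si}-(1+\si)(x-1)_+^\si=\frac{\Gamma(2+\si)}{\Gamma(\si)}\int_0^1x'(x-x')_+^{\si-1}dx',\qquad x\in\RR .
\]
It satisfies $0\le\Psi\le\Psi(1)=1$. The factorization $|\xi|^{2\si}=(i\xi)^\si(-i\xi)^\si$ gives
\[
L\Psi(x)=-\frac{\Gamma(2+\si)}{\Gamma(1-\si)}\,\frac{d}{dx}\int_0^1x'(x'-x)_+^{-\si}dx' .
\]
Hence $L\Psi=0$ for $x>1$, and
\begin{equation}\label{profile}
L\Psi(x)=\frac{\Gamma(2+\si)}{\Gamma(2-\si)}\,\frac{x-\si}{(1-x)^\si}\qquad\text{for }0\le x<1 .
\end{equation}
We regard $\Psi$ as a function of $x_N$ on $\RR^N$.

\begin{lemma}\label{l:half}
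If $f\in L^\infty(\RR^N)$, $Lf=0$ in $\{x_N>0\}$ and $f\le0$ a.e. in $\{x_N<0\}$, then $f\le0$ a.e.
\end{lemma}

\begin{proof}
Assume $|f|\le1$, and let $f_\varepsilon$ be a mollification at scale $\varepsilon$. The functions $(x_N)_+^\si$ and $(x_N)_+^{\si-1}$ are $L$-harmonic in $\{x_N>0\}$. So, for $\eta>0$,
\[
G=f_\varepsilon-(3\varepsilon)^{1-\si}(x_N+2\varepsilon)_+^{\si-1}-\eta\,(x_N)_+^\si
\]
is nonpositive for $x_N\le\varepsilon$ and $L$-harmonic for $x_N>\varepsilon$. Suppose $\sup G>0$. A maximizing sequence $x^n$ stays in a strip $\varepsilon<x_N<C$, near which $D^2G$ is bounded. Splitting $L=L_\rho+L^\rho$, and letting $n\to\infty$ and then $\rho\to0$, gives
\[
\liminf LG(x^n)\ge\sup G\cdot\inf_n\int_{\{x_N<0\}}j(x^n-x)\,dx>0 .
\]
This is impossible. Now let $\eta,\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{t:exact}
Let $s<1/2$, let Assumption~\ref{a:reg} hold, and put $q_s=(2s)^{1+2s}$. For each $\varepsilon\in(0,q_s)$ there is $C_\varepsilon$ such that, for $k\ge2$ and $\ga\ge1$,
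\[
\|u_k-\bar u\|_\infty+\|z_k-\bar z\|_{L^2(\Om)}^2\le C_\varepsilon\big((q_s+\varepsilon)^k+\ga^{-1}\big).
\]
If $u_0<u_b$ in $\Om$, then also $\|u_k-\bar u\|_\infty\ge c_\varepsilon\big((q_s-\varepsilon)^k+\ga^{-1}\big)$, with $c_\varepsilon>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} Consider sequences with $t_n\to0$, $\ga_nt_n\to\infty$ and $0<W(x_n)\le t_n$. Let $\bar x_n\in\Lambda$ be nearest to $x_n$. Passing to a subsequence and rotating, we have $\bar x_n\to\bar x\in\partial\Lambda$, and the outer normal at $\bar x$ is the $N$th coordinate direction. By Assumption~\ref{a:reg} there are $r_n\simeq t_n^{1/(1+\si)}$ such that
\[
w_n(x):=\frac{w(\bar x_n+r_nx)}{t_n\zeta(\bar x)}\to(x_N)_+^{1+\si}\quad\text{locally uniformly.}
\]
The $w_n$ are bounded in $C^{1+\si}_{\rm loc}$. Along a subsequence, $\xi^n=(x_n-\bar x_n)/r_n$ tends to a point $\xi$ with $\xi_N\ge0$ and $\xi_N^{1+\si}=\lim W(x_n)/t_n$.

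Suppose $0\le e^n\le t_n\zeta$ and $Me^n=0$ outside $E_{t_n}$. Rescale $e^n$ in the same way, obtaining bounded functions $v_n$ with a weak$^*$ limit $v_\infty$. The lower order terms of Lemma~\ref{l:loc} contribute $O(r_n^{2\si})$. In particular, $Lv_\infty=0$ in $\{x_N>1\}$.

\emph{Step 2: the upper bound.} We claim that $\tau_{k-1}\le t$ implies $\tau_k\le(q_s+\varepsilon)t$ when $k\ge2$, $t$ is small and $\ga t$ is large. The upper bound then follows as in Theorem~\ref{t:lin}.

If the claim fails, Step 1 applies to a sequence of errors $e^n$ and of active points $x_n$, with $\si<\xi_N\le1$. Proposition~\ref{p:basic}(b) gives $v_n\le w_n+o(1)$. So $v_\infty\le\Psi$ by Lemma~\ref{l:half}. Let $\hat x_n$ maximize $v_n-w_n-|x-\xi^n|^2$ over $\overline B_1(\xi)$. The maximum is nonnegative. Hence $\hat x_n\to\xi$ and $w_n(\hat x_n)\le v_n(\hat x_n)\to\Psi(\xi)$. Near $\xi$ the multiplier vanishes, so Proposition~\ref{p:basic}(b) and Lemma~\ref{l:touch} give
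\[
L^\rho v_n(\hat x_n)\le C\rho^{1-\si}+o(1)\qquad\text{for fixed }\rho<1/2 .
\]
In the limit, $L^\rho\Psi(\xi)\le C\rho^{1-\si}$. Let $\rho\to0$. If $\xi_N<1$, this contradicts \eqref{profile}. If $\xi_N=1$, it contradicts the fact that $\xi$ is a global maximum of the nonconstant function $\Psi$.

\emph{Step 3: one step of the lower bound.} We claim that if $u_{k-1}>u_b$ on $\{W<t\}$, then $u_k>u_b$ on $\{W<(q_s-\varepsilon)t\}$, again for small $t$ and large $\ga t$. Let $\hat e$ solve
\[
M\hat e=\bar\mu+\ga1_{\{W<t\}}(w-\hat e).
\]
As in Lemma~\ref{l:level}, $0\le\hat e\le t\zeta$. Moreover $\hat e>0$ in $\Om$, by Lemma~\ref{l:touch}. We have $M(\hat e-e_k)\le0$ on $\{\hat e>e_k\}$. Indeed, $\chi_{k-1}=1$ where $W<t$, and elsewhere on this set $e_k<\hat e\le w$. Thus $e_k\ge\hat e$, and it suffices to prove $\hat e>w$ where $0<W<(q_s-\varepsilon)t$.

If this fails, Step 1 applies to a sequence of functions $\hat e$, with $v_n(\xi^n)\le w_n(\xi^n)$ and $0\le\xi_N<\si$. On compact subsets of $\{x_N<1\}$,
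\begin{equation}\label{low}
\alpha Lv_n\ge\ga_nr_n^{2\si}(w_n-v_n)-o(1),\qquad \ga_nr_n^{2\si}\ge c\ga_nt_n\to\infty .
\end{equation}
For $x'$ in such a subset, minimize $v_n-w_n+C|x-x'|^2$ over a small ball of fixed radius about $x'$. Here $C$ is so large that the minimum lies in the concentric ball of half the radius. Lemma~\ref{l:touch} and \eqref{low} give $(w_n-v_n)(x')\le C'/(\ga_nr_n^{2\si})$. So $v_n\ge w_n-o(1)$ locally uniformly in $\{x_N<1\}$, and $v_\infty\ge\Psi$ by Lemma~\ref{l:half}.

Now minimize $v_n-w_n+|x-\xi^n|^2$ over a small ball about $\xi$. The minimum points $\hat x_n$ tend to $\xi$, and $w_n(\hat x_n)\ge v_n(\hat x_n)\to\Psi(\xi)$. As in Step 2, Lemma~\ref{l:touch} and \eqref{low} give $L^\rho\Psi(\xi)\ge-C\rho^{1-\si}$. Hence $L\Psi(\xi)\ge0$, contrary to \eqref{profile}.

\emph{Step 4: the lower bound.} We have $\bar\mu\not\equiv0$. Otherwise $w\in C^\beta_{\rm loc}$ for some $\beta>1+\si$, which Assumption~\ref{a:reg} excludes. Since $\chi_0=0$, the error $e_1=M^{-1}\bar\mu$ is independent of $\ga$, and it is positive by Lemma~\ref{l:touch}. So $u_1>u_b$ on $\{W<t_1\}$ for a fixed small $t_1$. By Step 3, $e_k>w$ on $\{W<t_1(q_s-\varepsilon)^{k-1}\}$ as long as $(q_s-\varepsilon)^k\ge C/\ga$. For these $k$ we get $\|e_k\|_\infty\ge c(q_s-\varepsilon)^k$.

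Finally, \eqref{err} gives $\bar\mu\le Me_k+\ga e_k$. Testing with $\zeta$ yields $\int\bar\mu\zeta\le C\ga\|e_k\|_\infty$ for every $k\ge1$. The two bounds together prove the assertion.
\end{proof}

\section{Loss of Uniform Convergence for $s\ge1/2$}\label{s:fail}

\begin{theorem}\label{t:fail}
Let $1/2\le s<1$. There are data satisfying Assumption~\ref{a:data}, an initial state $u_0\in C_0(\Om)$, and a state $u_*\ne\bar u$ such that, for every fixed $k\ge1$,
\[
u_k\to u_*\quad\text{in }V\text{ as }\ga\to\infty .
\]
In particular, the number of steps needed to reach a fixed small accuracy tends to infinity with $\ga$.
\end{theorem}

\begin{proof}
Now $1\le\si<2$. For a smooth cutoff $\eta$, the commutator $[(-\Delta)^s,\eta]$ maps $H^{2s-1}$ into $L^2$, and $2s-1\le s$. So $V\subset H^\si_{\rm loc}(\Om)$ continuously. Functions in $H^\si$ with compact support in $\Om$ belong to $V$. It follows that $Az=(-\Delta)^sz$ in $V^*$ for $z\in L^2$ with compact support in $\Om$.

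\emph{Step 1: the data.} Translate so that $\overline B_{4R}\subset\Om$ for some $R>0$, and let $X=\{R\le|x|\le2R\}$. Put $\phi=(R^2-|x|^2)_+$. Set $v_1=\phi^\si$ if $\si>1$, and $v_1=\phi+NR^{-2}\phi^2$ if $\si=1$. In both cases $v_1\in H^\si$, and $Lv_1$ is a polynomial in $B_R$; for $\si>1$ see \cite{Dy}.

If $\si>1$, then for $|x|>R$ we have $Lv_1=\Delta(j_{\si-1}*v_1)=c\,|x|^{-N-2\si}*v_1$ with $c>0$. This is at least $c'(|x|-R)^{-\si}$ near $|x|=R$. If $\si=1$, then $Lv_1=0$ for $|x|>R$, the polynomial is negative at $|x|=R$, and $Lv_1$ contains a negative measure on this sphere.

In either case there is a bounded Lipschitz function $f$ that equals $\alpha Lv_1$ outside $X$, and is smooth and less than $\alpha Lv_1$ in the interior $X^\circ$. The distribution
\[
\nu=\alpha Lv_1-f\in H^{-\si}(\RR^N)
\]
is supported in $X$, and is smooth and positive in $X^\circ$. It is \emph{not} a nonnegative Radon measure.

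Take $\eta\in C_c^\infty(\Om)$ with $\eta=1$ on $B_{3R}$. Take a smooth $v_2$ that vanishes on $\overline B_{2R}$ and is positive elsewhere. The function $g_0=(1-\eta)(-\Delta)^sv_1$ is smooth with bounded derivatives. Define
\[
u_*=A^{-1}g_0-v_1,\qquad u_b=A^{-1}g_0+v_2,\qquad u_d=\alpha(-\Delta)^sg_0+u_*-f .
\]
These data satisfy Assumption~\ref{a:data}. The gap $v_*=u_b-u_*=v_1+v_2$ vanishes exactly on $X$. The control $Au_*=-\eta(-\Delta)^sv_1$ has compact support, and hence $Mu_*=u_d-\nu$. Since $u_d-M\bar u$ is a nonnegative distribution, $u_*\ne\bar u$. Let $u_0$ be $u_*$ plus a continuous function that is positive in $X^\circ$ and zero elsewhere. Then $\chi_0=1_X$ a.e.

Say that a family $\chi=\chi^\ga$ with values in $[0,1]$ \emph{concentrates on $X$} if, for large $\ga$, it equals one on any given compact subset of $X^\circ$ and vanishes outside any given neighborhood of $X$. Let $u$ be the result of a Newton step with such a family. We show that $d=u-u_*\to0$ in $V$, and that the next family also concentrates on $X$. The theorem then follows by induction.

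\emph{Step 2: convergence in $V$.} The function $d$ minimizes
\[
\tfrac12\fa(d,d)-\langle\nu,d\rangle+\tfrac\ga2\int\chi\,(d-v_*)^2 .
\]
An $H^\si$ function that vanishes on $X$ is a limit of smooth functions that vanish near $X$. Applying this to a cutoff of $v_*$, we find competitors of arbitrarily small $V$-norm that equal $v_*$ near $X$. So the upper limit of the minimum is at most zero. Thus $d$ is bounded in $V$, and every weak limit vanishes on $X$. By the same density statement, $\nu$ annihilates every such limit. Hence $\langle\nu,d\rangle\to0$ and $\fa(d,d)\to0$.

\emph{Step 3: away from $X$.} The support of $g=Md$ shrinks to $X$, and $g\to0$ in $H^{-\si}(\RR^N)$. With $\kappa=\alpha^{-1/2}$, partial fractions give $d=\kappa\operatorname{Im}(A-i\kappa)^{-1}g$. Let $f_\ga=((-\Delta)^s-i\kappa)^{-1}g$ be the resolvent on $\RR^N$. Then $f_\ga\to0$ in $L^2(\RR^N)$. The resolvent kernel is smooth away from the origin, so also $f_\ga\to0$ in $C^\infty_{\rm loc}(\RR^N\setminus X)$. Therefore $g'=((-\Delta)^s-i\kappa)((1-\eta)f_\ga)$ tends to zero in $L^\infty(\Om)$. Moreover,
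\[
(A-i\kappa)^{-1}g=\eta f_\ga+(A-i\kappa)^{-1}g' .
\]
The operator $(A-i\kappa)^{-1}$ is bounded on $L^\infty(\Om)$, by the bootstrap of Section~\ref{s:pre}. So $d\to0$ uniformly outside every neighborhood of $X$. There $v_*\ge c>0$, and hence $u<u_b$ for large $\ga$.

\emph{Step 4: inside $X$.} Let $X'\subset X^\circ$ be compact, and let $\theta\in C_c^\infty(X^\circ)$ equal one near $X'$. The distribution $T=(-\Delta)^sd-1_\Om Ad$ vanishes in $\Om$ and tends to zero in $H^{-s}(\RR^N)$. In $\Om$ we have $A^2d=Ld-(-\Delta)^sT$, and $(-\Delta)^sT\to0$ in $C^\infty_{\rm loc}(\Om)$. Put $G=(\alpha L+1+\ga)d$ on $\RR^N$. Near $\operatorname{supp}\theta$ we have $(M+\ga)d=\nu$ for large $\ga$. So $\theta G\to\theta\nu$ in every $H^m$. Also $\|G\|_{H^{-2\si}}\le C\ga\|d\|_{L^2}=o(\ga)$.

Let $a(\xi)=\alpha|\xi|^{2\si}+1$. Then $\ga d$ is obtained from $G$ by the Fourier multiplier
\[
\frac{\ga}{a+\ga}=1-\frac1\ga\,n_\ga,\qquad n_\ga=\frac{\ga a}{a+\ga}.
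\]
This multiplier is bounded by one and tends to one. So the contribution of $\theta G$ tends uniformly to $\theta\nu$. The $n_\ga$ are uniformly bounded for $|\xi|\le1$, and are symbols of order $2\si$ for $|\xi|\ge1$, uniformly in $\ga$. By pseudolocality, the contribution of $(1-\theta)G$ on $X'$ is $O(\ga^{-1}\|G\|_{H^{-2\si}})=o(1)$. Hence $\ga(u-u_b)=\ga d\to\nu>0$ uniformly on $X'$. With Step 3, this shows that the next family concentrates on $X$.
\end{proof}

\section{Finite Element Discretization}\label{s:fem}

Let $S_h$ be bounded operators on $L^2(\Om)$ with $S_h\to A^{-1}$ in operator norm. An example is the scheme of \cite{ABV} on a polyhedral domain: projection onto piecewise constant controls, followed by the piecewise linear Galerkin solution operator. Norm convergence holds there because $A^{-1}$ is compact from $L^2(\Om)$ into the energy space. With $\chi_{k,h}=1_{\{u_{k,h}>u_b\}}$, the discrete Newton step is
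\[
u_{k+1,h}=S_hz_{k+1,h},\qquad \alpha z_{k+1,h}+S_h^*\big(u_{k+1,h}-u_d+\ga\chi_{k,h}(u_{k+1,h}-u_b)\big)=0 .
\]
No discrete maximum principle is assumed.

\begin{corollary}
Let $u_{0,h}\to u_0\in C_0(\Om)$ in $L^2(\Om)$. Under the hypotheses of Theorem~\ref{t:alg}, \ref{t:lin} or \ref{t:exact}, the corresponding upper bound holds, with a constant independent of $k$ and $\ga$, for
\[
\limsup_{h\to0}\big(\|u_{k,h}-\bar u\|_{L^2(\Om)}+\|z_{k,h}-\bar z\|_{L^2(\Om)}^2\big).
\]
\end{corollary}

\begin{proof}
Fix $\ga$, and suppose that $u_{k,h}\to u_k$ in $L^2(\Om)$ along a sequence. Along a subsequence, $\chi_{k,h}$ converges weak$^*$ to some $\chi_k$ with $1_{\{u_k>u_b\}}\le\chi_k\le1_{\{u_k\ge u_b\}}$. The controls $z_{k+1,h}$ are bounded in $L^2(\Om)$. By compactness of $A^{-1}$, the states converge strongly along a further subsequence, and by the discrete equation so do the controls. The limit solves \eqref{newton}. The result follows by induction, because the constants in the theorems do not depend on the choice of $\chi_k$.
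\end{proof}

\section{Conclusions}

For problem \eqref{ocp}, the semismooth Newton method converges uniformly in the penalty parameter, for all data in Assumption~\ref{a:data} and all initial states in $C_0(\Om)$, if and only if $s<1/2$. In that range no continuation in $\ga$ is needed. Down to the regularization error, the convergence is linear for all analytic data when $s<1/4$. It is linear for every $s<1/2$ when the free boundary is regular, and then the sharp factor $(2s)^{1+2s}$ tends to one at the threshold.

Several questions remain open. We do not know whether analytic data always give linear convergence for $1/4\le s<1/2$, or whether the exponent in Theorem~\ref{t:alg} is optimal. The finite element statement is asymptotic in $h$ for each fixed $\ga$ and $k$. Control constraints are not covered, since Lemma~\ref{l:comp} uses the form $\alpha A^2+I$ of the reduced operator.

\begin{thebibliography}{99}

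\bibitem{ABV} H.~Antil, T.S.~Brown, and D.~Verma. Moreau-Yosida regularization for optimal control of fractional elliptic problems with state and control constraints. arXiv:1912.05033, 2019.

\bibitem{ABVW} H.~Antil, T.S.~Brown, D.~Verma, and M.~Warma. Moreau-Yosida regularization for optimal control of fractional PDEs with state constraints: parabolic case. arXiv:2004.09595, 2020.

\bibitem{AVW} H.~Antil, D.~Verma, and M.~Warma. Optimal control of fractional elliptic PDEs with state constraints and characterization of the dual of fractional order Sobolev spaces. arXiv:1906.00032, 2019.

\bibitem{BK} M.~Bergounioux and K.~Kunisch. Primal-dual strategy for state-constrained optimal control problems. \emph{Comput. Optim. Appl.}, 22:193--224, 2002.

\bibitem{Bo} K.~Bogdan. The boundary Harnack principle for the fractional Laplacian. \emph{Studia Math.}, 123:43--80, 1997.

\bibitem{BMZ} O.~Bokanowski, S.~Maroso, and H.~Zidani. Some convergence results for Howard's algorithm. \emph{SIAM J. Numer. Anal.}, 47:3001--3026, 2009.

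\bibitem{CDS} L.~Caffarelli, D.~De~Silva, and O.~Savin. The two membranes problem for different operators. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34:899--932, 2017.

\bibitem{CSS} L.~Caffarelli, S.~Salsa, and L.~Silvestre. Regularity estimates for the solution and the free boundary of the obstacle problem for the fractional Laplacian. \emph{Invent. Math.}, 171:425--461, 2008.

\bibitem{CS} L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations}, 32:1245--1260, 2007.

\bibitem{CC} M.~Carducci and R.~Colombo. Generic regularity of free boundaries in the obstacle problem for the fractional Laplacian. arXiv:2412.16066, 2024.

\bibitem{Da} E.B.~Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{Dy} B.~Dyda. Fractional calculus for power functions and eigenvalues of the fractional Laplacian. \emph{Fract. Calc. Appl. Anal.}, 15:536--555, 2012.

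\bibitem{FKS} E.~Fabes, C.~Kenig, and R.~Serapioni. The local regularity of solutions of degenerate elliptic equations. \emph{Comm. Partial Differential Equations}, 7:77--116, 1982.

\bibitem{FF} M.M.~Fall and V.~Felli. Unique continuation property and local asymptotics of solutions to fractional elliptic equations. \emph{Comm. Partial Differential Equations}, 39:354--397, 2014.

\bibitem{FR} X.~Fern\'andez-Real and X.~Ros-Oton. \emph{Integro-Differential Elliptic Equations}. Birkh\"auser, 2024.

\bibitem{HWZ} R.~Han, S.~Wu, and H.~Zhou. A monotone discretization for the fractional obstacle problem. arXiv:2307.11987, 2023.

\bibitem{HIK} M.~Hinterm\"uller, K.~Ito, and K.~Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.}, 13:865--888, 2002.

\bibitem{HK} M.~Hinterm\"uller and K.~Kunisch. Feasible and noninterior path-following in constrained minimization with low multiplier regularity. \emph{SIAM J. Control Optim.}, 45:1198--1221, 2006.

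\bibitem{HU} M.~Hinterm\"uller and M.~Ulbrich. A mesh-independence result for semismooth Newton methods. \emph{Math. Program.}, 101:151--184, 2004.

\bibitem{IK1} K.~Ito and K.~Kunisch. Semi-smooth Newton methods for state-constrained optimal control problems. \emph{Systems Control Lett.}, 50:221--228, 2003.

\bibitem{IK2} K.~Ito and K.~Kunisch. Semi-smooth Newton methods for variational inequalities of the first kind. \emph{M2AN Math. Model. Numer. Anal.}, 37:41--62, 2003.

\bibitem{JP} S.~Jeon and A.~Petrosyan. Almost minimizers for certain fractional variational problems. \emph{St. Petersburg Math. J.}, 32:729--751, 2021.

\bibitem{PH} I.P.A.~Papadopoulos and M.~Hinterm\"uller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

\bibitem{RTW} X.~Ros-Oton, C.~Torres-Latorre, and M.~Weidner. Semiconvexity estimates for nonlinear integro-differential equations. arXiv:2306.16751, 2023.

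\end{thebibliography}

\end{document}
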